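\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prob}[Thm]{Problem}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title[Short Proofs in Worst-Case Investment]{Worst-Case Log-Optimal Investment\\ in Incomplete Markets: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of the main results of Desmettre, Merkel, Mickel and Steinicke \cite{DMMS} on an investor with logarithmic utility who prepares for one market crash. Excess return and variance are continuous, integrable and adapted to the Brownian filtration. A continuous indifference strategy that stays below the Merton strategy is optimal before the crash. An indifference strategy exists if the Merton growth rate is integrable, and it is unique under an additional exponential moment condition. The proofs consist of one stopping time, one monotone iteration and one iterated inequality, and they import no existence or comparison theorem for backward stochastic differential equations (BSDEs). For an integrable Merton growth rate, the same arguments yield an optimal pre-crash strategy even when the indifference strategy crosses the Merton strategy.
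\end{abstract}

\maketitle

\section{Introduction}

An investor may know how deep a market crash can be without having any probabilistic model for its timing. Worst-case portfolio optimization, which builds on the crash model of Hua and Wilmott \cite{HW}, therefore judges a strategy by its expected utility under the least favourable crash time.

Korn and Wilmott \cite{KW} solved this problem for logarithmic utility and constant coefficients. Their optimal investor is indifferent to the time of the crash. Korn and Menkens \cite{KM} developed this principle further, Korn and Steffensen \cite{KS} cast the problem as a system of HJB inequalities, and Seifried \cite{Sei} expressed indifference as a martingale property. Engler and Korn \cite{EK} allowed for a stochastic short rate.

Desmettre, Merkel, Mickel and Steinicke \cite{DMMS} treat a stochastic excess return and a stochastic volatility. Their central theorem states that a continuous indifference strategy below the Merton strategy is optimal \cite[Theorem 25]{DMMS}. It is complemented by the existence and uniqueness of that strategy, obtained from a BSDE \cite[Theorems 29 and 31, Corollary 34]{DMMS}. We know of no other proof of these results in this setting, and we prove all three parts afresh. Under the standing assumptions \eqref{A} and \eqref{B1} of \cite{DMMS}, we proceed as follows:

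\begin{itemize}
\item \emph{Optimality} (Theorem \ref{thm:opt}). We let the crash occur when a competing strategy first reaches the indifference strategy, and compare the two outcomes path by path. This replaces the dominance relation, the concatenation of strategies and both frontier propositions of \cite{DMMS}.
\item \emph{Existence}, for an integrable Merton growth rate (Theorem \ref{thm:ex}). After discounting, the Picard map of the BSDE preserves order, and its iterates increase to a solution. This replaces a two-parameter truncation, the existence and comparison theory of L\'evy-driven BSDEs, and the $L^2$ estimates needed for two passages to the limit.
\item \emph{Uniqueness}, under the exponential moment condition \eqref{Bexp} of \cite{DMMS} (Theorem \ref{thm:ex}). We stop the difference of two solutions at zero and iterate the resulting inequality. Neither an It\^o--Tanaka formula nor a truncation is needed.
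\end{itemize}

As a by-product, Theorem \ref{thm:general} solves the pre-crash problem for an integrable Merton growth rate without any ordering of the two strategies. This covers the Heston and Kim--Omberg examples for which optimality is left open in \cite[Section 7]{DMMS}. We do not revisit the PDE and CIR regularity results of \cite[Section 6]{DMMS}. The $L^p$ statement \cite[Theorem 31]{DMMS} needs a correction for $p\le 1$, which does not affect the results on strategies; see Remark \ref{rem:p}.

The individual devices are not new. Direct comparison with an indifference strategy goes back to \cite{KW,KM}, see also Belak, Christensen and Menkens \cite{BCM}, and a first crossing time underlies the indifference frontier of \cite{Sei}. Our stopping time is one member of the family used in the proof of \cite[Proposition 23]{DMMS}; the point is that this member suffices. Adding a linear term to make an iteration monotone is the classical method of sub- and supersolutions \cite{Sat}. Conditional Gronwall inequalities, with and without stopping, are familiar from recursive utility \cite{DE,SS}, and the subdivision into short time intervals is taken from \cite{DMMS}. A much more general theory of BSDEs with unbounded random coefficients is available in exponentially weighted spaces, see \cite{ZZF} and its references, but we do not use it.

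Sections \ref{sec:market} and \ref{sec:post} describe the market and the Merton strategy. Section \ref{sec:pre} proves optimality, and Section \ref{sec:bsde} treats existence and uniqueness. Section \ref{sec:general} contains the extension and the examples. Appendix \ref{app:proofs} proves the two BSDE propositions, and Appendix \ref{app:p} deals with $p\le1$.

\section{Financial Market Model and Crash Scenarios}\label{sec:market}

We use the model of \cite{DMMS}, writing $\ell$ and $j_{\max}$ for their $l^{WOC}$ and $l^L_{\max}$, where $0<j_{\max}<\ell<1$. The augmented filtration $(\F_t)_{t\in[0,T]}$ is generated by a two-dimensional Brownian motion $\bar W=(\hat W,\tilde W)$ and an independent Poisson random measure $\nu$. The L\'evy measure $\vartheta$ of $\nu$ is carried by $[0,j_{\max}]$ and satisfies $\int j\,\vartheta(dj)<\infty$. The compensated measure is $\tilde\nu$. In the \emph{model without jumps}, $\nu$ and $\vartheta$ vanish. We put $\E_t=\E[\,\cdot\mid\F_t]$ and call a process \emph{$\bar W$-progressive} if it is progressively measurable for the augmented filtration of $\bar W$.

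The short rate $r$ is progressive with $\E\int_0^T|r_t|dt<\infty$. With $W=\rho\hat W+\sqrt{1-\rho^2}\,\tilde W$, the stock follows
\[
dS_t=S_{t-}\Big[(r_t+\lambda_t)dt+\sigma_tdW_t-\int j\,\nu(dt,dj)\Big].
\]
In addition it loses the fraction $\ell$ of its value at a crash time $\tau\in\Theta$, where $\Theta$ is the set of stopping times with values in $[0,T]\cup\{\infty\}$. The standing assumptions are
\begin{gather}
\lambda\text{ and }\sigma>0\text{ are continuous and $\bar W$-progressive},\tag{A}\label{A}\\
\E\int_0^T(|\lambda_t|+\sigma_t^2)\,dt<\infty.\tag{B1}\label{B1}
\end{gather}
The following conditions are imposed only where stated:
\begin{gather}
\E\Big[\Big(\int_0^T(|\lambda_t|+\sigma_t^2)\,dt\Big)^p\Big]<\infty,\tag{Bp}\label{Bp}\\
\E\int_0^T\exp\big(\varepsilon(\lambda_t^-+\sigma_t^2)\big)\,dt<\infty\quad\text{for some }\varepsilon>0.\tag{Bexp}\label{Bexp}
\end{gather}
The set $\mathcal A$ of admissible pre-crash strategies consists of the continuous adapted processes with values in $[0,1/\ell]$. (The jump integrability required in \cite[Definition 4]{DMMS} is automatic for them, since $j_{\max}<\ell$.) By convention $\pi_\infty=0$ and $\F_\infty=\F_T$.

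We use only textbook martingale theory \cite{RY}, including Brownian martingale representation in the following form. If $\xi$ is integrable and measurable with respect to $\bar W$, then $\E_t\xi=\E\xi+\int_0^t\zeta_sd\bar W_s$ for a $\bar W$-progressive $\zeta$. In particular $\E_t\xi$ has a continuous $\bar W$-progressive version. By independence, the presence of $\nu$ in the filtration does not change these conditional expectations.

\section{The Post-Crash Problem}\label{sec:post}

Let $I=[0,1/j_{\max}]$, or $I=[0,\infty)$ in the model without jumps. Holding the fraction $u\in I$ of wealth in the stock gives the logarithmic growth rate
\[
\Phi_t(u)=r_t+\lambda_tu-\tfrac12\sigma_t^2u^2+\int\log(1-uj)\,\vartheta(dj).
\]
After the crash the investor maximizes this rate, which defines the Merton strategy $\pi^M$.

\begin{Lem}\label{lem:merton}
The function $\Phi_t$ has a unique maximizer $\pi^M_t\in I$ and increases on $[0,\pi^M_t]$. The process $\pi^M$ is continuous and $\bar W$-progressive.
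\end{Lem}

\begin{proof}
The map $\Phi_t\colon I\to[-\infty,\infty)$ is continuous, and it tends to $-\infty$ at infinity if $I$ is unbounded. In the interior of $I$,
\begin{equation}\label{eq:der}
\Phi_t'(u)=\lambda_t-\sigma_t^2u-\int\frac{j}{1-uj}\,\vartheta(dj)
\end{equation}
is strictly decreasing in $u$. This gives the first claim and shows that $\pi^M_t-u$ has the sign of $\Phi'_t(u)$. By \eqref{A}, the sets $\{\pi^M>u\}$ and $\{\pi^M<u\}$ are therefore $\bar W$-progressive and, for each $\omega$, open in $[0,T]$.
\end{proof}

We measure growth by its shortfall from the Merton rate,
\[
g_t(u):=\Phi_t(\pi_t^M)-\Phi_t(u)\ge0,\qquad u\in[0,1/\ell].
\]
It does not involve $r$, and it decreases in $u$ as long as $u\le\pi_t^M$. For existence we need the condition
\begin{equation}
\E\Big[\Big(\int_0^Tg_t(0)\,dt\Big)^p\Big]<\infty,\tag{Mp}\label{Mp}
\end{equation}
mostly for $p=1$. That case, denoted (M1), says that the Merton growth rate is integrable. Since $g_t(0)\le\lambda_t^+\pi_t^M$, condition \eqref{Mp} follows from \eqref{Bp} whenever $\pi^M$ is bounded. Boundedness is automatic in the model with jumps, and without jumps it is ensured by assumption (C1) of \cite{DMMS}. So \eqref{Mp} adds nothing to the hypotheses made there.

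\section{Solution to the Pre-Crash Problem}\label{sec:pre}

For a progressive $\pi$ with values in $[0,1/\ell]$ and for $t\in[0,T]\cup\{\infty\}$, define the utility crash exposure and the payoff by
\[
\Upsilon^\pi_t:=-\log(1-\ell\pi_t),\qquad
Z^\pi_t:=-\Upsilon^\pi_t-\int_0^{t\wedge T}g_s(\pi_s)\,ds\in[-\infty,0].
\]
Up to an additive constant, $\E Z_\tau^\pi$ represents the expected utility of following $\pi$ until the crash at $\tau$ and $\pi^M$ afterwards. This leads to the problem solved in \cite[Theorem 25]{DMMS}.

\begin{Prob}[Pre-crash problem]
Maximize over $\pi\in\mathcal A$ the quantity
\begin{equation}
\inf_{\tau\in\Theta}\E Z^\pi_\tau.\tag{$P_{Pre}$}\label{P}
\end{equation}
\end{Prob}

\begin{Def}
A progressive $\pi$ with values in $[0,1/\ell]$ is an \emph{indifference strategy} if $Z^\pi$ is a martingale on $[0,T]\cup\{\infty\}$. Since $\F_\infty=\F_T$, this means that $Z^\pi$ is a martingale on $[0,T]$ and $\pi_T=0$.
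\end{Def}

\begin{Thm}[Optimality]\label{thm:opt}
If $\hat\pi$ is a continuous indifference strategy with $\hat\pi_t\le\pi_t^M$ a.s.\ for every $t\in[0,T]$, then $\hat\pi$ solves \eqref{P}.
\end{Thm}

\begin{proof}
By continuity, $\hat\pi\le\pi^M$ holds at all times outside one null set. Let $\pi\in\mathcal A$ and
\[
\varrho:=\inf\{t\ge0:\pi_t\ge\hat\pi_t\}.
\]
Then $\varrho\le T$, because $\hat\pi_T=0$. Before $\varrho$ we have $\pi<\hat\pi\le\pi^M$, hence $g(\pi)\ge g(\hat\pi)$. At $\varrho$ we have $\pi_\varrho\ge\hat\pi_\varrho$ by continuity, hence $\Upsilon^\pi_\varrho\ge\Upsilon^{\hat\pi}_\varrho$. Thus $Z^\pi_\varrho\le Z^{\hat\pi}_\varrho$. By optional sampling $\E Z^{\hat\pi}_\tau$ does not depend on $\tau$, and so
\[
\inf_{\tau}\E Z^\pi_\tau\le\E Z^\pi_\varrho\le\E Z^{\hat\pi}_\varrho=\inf_\tau\E Z^{\hat\pi}_\tau.\qedhere
\]
\end{proof}

\section{The BSDE for Indifference Strategies}\label{sec:bsde}

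A strategy is recovered from its exposure by $q(y):=(1-e^{-y^+})/\ell$. With the generator $f(t,y):=g_t(q(y))$, indifference leads to the equation
\begin{equation}\label{eq:bsde}
Y_t=\E_t\int_t^Tf(s,Y_s)\,ds,\qquad t\in[0,T].
\end{equation}
A \emph{solution} of \eqref{eq:bsde} is an adapted c\`adl\`ag process $Y$ such that $Y_T=0$ and $Y+\int_0^\cdot f(s,Y_s)ds$ is a martingale. In \cite{DMMS} the equation is written as
\begin{equation}\label{eq:triple}
Y_t=\int_t^Tf(s,Y_s)\,ds-\int_t^T\zeta_s\,d\bar W_s-\int_{(t,T]}\int U_s(j)\,\tilde\nu(ds,dj).
\end{equation}
Here $Y$ is adapted and c\`adl\`ag, $\zeta$ is progressive, $U$ is predictable, and
\[
\sup_t|Y_t|,\qquad\Big(\int_0^T|\zeta_s|^2ds\Big)^{1/2},\qquad\Big(\int_0^T\!\!\int|U_s(j)|^2\vartheta(dj)\,ds\Big)^{1/2}
\]
are finite a.s. If all three belong to $L^p$, we speak of an \emph{$L^p$-solution}.

\subsection{Bounds for the Generator}
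Put $c:=\int j(1-j/\ell)^{-1}\vartheta(dj)<\infty$ and
\[
K_t:=\frac1\ell\Big(\lambda_t^-+\frac{\sigma_t^2}{\ell}+c\Big),\qquad
L_t:=g_t(0)+K_t+\frac{\lambda_t^+}{\ell}.
\]
By \eqref{eq:der}, $-\lambda_t^+\le g_t'\le\ell K_t$ on $[0,1/\ell]$. For $y\ge y'$ we also have $0\le\ell\,(q(y)-q(y'))\le(y-y')\wedge1$. Consequently,
\begin{gather}
0\le f(t,y)\le L_t,\quad y\mapsto f(t,y)+L_ty\text{ is continuous and nondecreasing},\label{G1}\\
f(t,y)-f(t,y')\le K_t\big((y-y')\wedge1\big)\quad\text{for }y\ge y'.\label{G2}
\end{gather}
Conditions \eqref{Bp} and \eqref{Mp} give $\int_0^TL_tdt\in L^p$. Condition \eqref{Bexp} gives, with $\delta=\varepsilon\ell^2$,
\begin{equation}\label{eq:Kexp}
\E\int_0^Te^{\delta K_t}dt<\infty.
\end{equation}

\subsection{Existence and Comparison for the BSDE}
The following two propositions are proved from scratch in Appendix \ref{app:proofs}.

\begin{Prop}[Existence]\label{prop:ex}
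Let $f$ and $L$ be any generator and process satisfying \eqref{G1}, with $L$ and each $f(\cdot,y)$ being $\bar W$-progressive. If $\E\int_0^TL_tdt<\infty$, then \eqref{eq:bsde} has a continuous $\bar W$-progressive solution.
\end{Prop}

\begin{Prop}[Comparison]\label{prop:comp}
Let $K\ge0$ be any progressive process satisfying \eqref{eq:Kexp} for some $\delta>0$. Let $D$ be adapted and c\`adl\`ag, with each $D_t$ integrable and $D_T\le0$. Suppose that $D+\int_0^\cdot h_sds$ is a submartingale, where $h$ is progressive with integrable paths and
\[
h\le K(D\wedge1)\quad\text{a.e.\ on }\{D>0\}.
\]
Then $D\le0$.
\end{Prop}

Applied to the difference of two solutions, Proposition \ref{prop:comp} also gives the comparison theorem \cite[Theorem 32]{DMMS}.

\subsection{Existence and Uniqueness of Indifference Strategies}

\begin{Thm}\label{thm:ex}
Assume \textup{(M1)}.
\begin{enumerate}[\upshape(i)]
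\item Up to modification, the indifference strategies are exactly the processes $q(Y)$, where $Y$ solves \eqref{eq:bsde}. A continuous indifference strategy exists.
\item Under \eqref{Bexp}, the solution of \eqref{eq:bsde} is unique. Hence the indifference strategy is unique up to modification.
\item Equation \eqref{eq:triple} has a solution $(Y,\zeta,0)$ with $Y$ of class \textup{(D)}. It is an $L^p$-solution for every $p\in(0,1)$, and for every $p>1$ for which \eqref{Bp} and \eqref{Mp} hold. Under \eqref{Bexp}, no other solution of \eqref{eq:triple} has $Y$ of class \textup{(D)}.
\end{enumerate}
\end{Thm}

\begin{proof}
(i) A solution $Y$ is nonnegative because $f\ge0$. Hence $\pi=q(Y)$ satisfies $\Upsilon^\pi=Y$ and $\pi_T=0$, and $Z^\pi=-Y-\int_0^\cdot f(s,Y_s)ds$ is a martingale. Conversely, an indifference strategy satisfies $\Upsilon^\pi_t=\E_t\int_t^Tg_s(\pi_s)ds$. For a c\`adl\`ag version $Y$ of the right side, $q(Y)$ is a modification of $\pi$, so $Y$ solves \eqref{eq:bsde} by Fubini's theorem. Existence now follows from Proposition \ref{prop:ex}.

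(ii) Let $Y$ and $Y'$ be solutions. By \eqref{G2} and \eqref{eq:Kexp}, Proposition \ref{prop:comp} applies to $D=Y-Y'$ and $h=f(\cdot,Y)-f(\cdot,Y')$. Thus $Y\le Y'$, and $Y=Y'$ by symmetry.

(iii) Take $Y$ from Proposition \ref{prop:ex}. Representing the Brownian martingale $M=Y+\int_0^\cdot f(s,Y_s)ds$ gives $\zeta$. We have $0\le Y\le M$ and $M_T\le\int_0^TL_tdt$. Doob's inequalities (the weak $L^1$ inequality if $p<1$) give $\sup_tM_t\in L^p$ for the stated $p$. The Burkholder--Davis--Gundy inequality then gives the bound on $\zeta$.

For any solution of \eqref{eq:triple} with $Y$ of class (D), the local martingale $Y+\int_0^\cdot f(s,Y_s)ds$ is of class (D) by \eqref{G1}. So $Y$ solves \eqref{eq:bsde}, and (ii) applies. This martingale determines its integrands $\zeta$ and $U$.
\end{proof}

\begin{Rem}\label{rem:p}
Parts (i) and (ii) give \cite[Corollary 34]{DMMS}. Part (iii) gives \cite[Theorem 29]{DMMS}, where $p=2$. It also gives \cite[Theorem 31]{DMMS} for all $p>1$, since \eqref{Bexp} and $\int_0^T\lambda_t^+dt\in L^p$ imply \eqref{Bp}. That theorem is printed for all $p>0$. The only assertions in it not covered by (iii) are uniqueness of $L^p$-solutions for $p<1$ and existence of an $L^1$-solution. Both fail in general, as Appendix \ref{app:p} shows.
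\end{Rem}

\section{Optimality without the Merton Bound}\label{sec:general}

Nothing above depends on this section. We remove the hypothesis $\hat\pi\le\pi^M$ by treating $Y$ as an upper limit on the exposure, which the investor need not exhaust. The smallest shortfall compatible with the limit $y$ is
\[
f^*(t,y):=\min_{0\le u\le q(y)}g_t(u)=g_t\big(q(y)\wedge\pi_t^M\big).
\]
For constant coefficients, optimization under a crash constraint appears in \cite{KS}, and strategies capped at the Merton fraction appear in \cite{KM}.

\subsection{The Optimal Strategy}

\begin{Thm}\label{thm:general}
Assume \textup{(M1)}. Equation \eqref{eq:bsde} with generator $f^*$ has a unique solution $Y^*$. The strategy $\pi^*:=q(Y^*)\wedge\pi^M$ solves \eqref{P}, and the optimal value is $-Y_0^*$.
\end{Thm}

\begin{proof}
Capping at $\pi_t^M$ does not enlarge the increments of $q$, so $f^*$ satisfies \eqref{G1} with the same $L$. As $f^*$ is nonincreasing in $y$, it satisfies \eqref{G2} with $K=0$. Propositions \ref{prop:ex} and \ref{prop:comp} give a unique solution $Y^*\ge0$, which is continuous. By Lemma \ref{lem:merton}, $\pi^*\in\mathcal A$.

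Consider the martingale $M=Y^*+\int_0^\cdot g_s(\pi^*_s)ds$, with $M_\infty:=M_T$. Since $\Upsilon^{\pi^*}\le Y^*$, we have $Z^{\pi^*}\ge-M$. Hence $\E Z_\tau^{\pi^*}\ge-Y_0^*$ for every $\tau\in\Theta$.

Given $\pi\in\mathcal A$, let $\varrho:=\inf\{t\ge0:\pi_t\ge q(Y_t^*)\}\le T$. Before $\varrho$, the definition of $f^*$ gives $g(\pi)\ge g(\pi^*)$. At $\varrho$ we have $\Upsilon^\pi_\varrho\ge Y^*_\varrho$. Thus $\E Z^\pi_\varrho\le-\E M_\varrho=-Y_0^*$.
\end{proof}

We also recover the sufficient conditions of \cite[Proposition 36, Corollary 37]{DMMS}, without assuming that $\pi^M$ comes from an It\^o process.

\begin{Cor}
Assume \textup{(M1)}. Suppose that $\pi^M$ is constant, or that $\pi^M\in\mathcal A$ and $\Upsilon^{\pi^M}$ is a supermartingale. Then $\pi^*$ is an indifference strategy below $\pi^M$. Under \eqref{Bexp} it is the only indifference strategy.
\end{Cor}

\begin{proof}
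It suffices to show $q(Y^*)\le\pi^M$, for then $Y^*$ solves \eqref{eq:bsde} with generator $f$ and Theorem \ref{thm:ex} applies. This is clear for a constant $\pi^M\ge1/\ell$. In all other cases $\Upsilon^{\pi^M}$ is a supermartingale. Apply Proposition \ref{prop:comp} with $K=0$ to $D=Y^*-\Upsilon^{\pi^M}$ and $h=f^*(\cdot,Y^*)$, noting that $h=0$ on $\{D>0\}$.
\end{proof}

\subsection{Concrete Examples}
In the model with jumps, (M1) always holds. Without jumps, $g_t(0)=(\lambda_t^+)^2/(2\sigma_t^2)$. In the Kim--Omberg model, $\sigma$ is constant and $\lambda$ is an Ornstein--Uhlenbeck process, so \eqref{A}, \eqref{B1} and (M1) are satisfied.

In the Heston model with constant $\lambda$ we have $\sigma^2=z$, where $dz_t=\kappa(\theta-z_t)dt+\varsigma\sqrt{z_t}\,d\hat W_t$ with positive parameters. Suppose that $z_0>0$ and $2\kappa\theta>\varsigma^2$, as in \cite[Section 7]{DMMS}. Then $z$ stays positive, and \eqref{A} and \eqref{B1} hold. It\^o's formula for $\log z$, with localizing times $T_n\uparrow T$, gives
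\[
\Big(\kappa\theta-\frac{\varsigma^2}2\Big)\E\int_0^{T_n}\frac{dt}{z_t}
\le\E\log\frac{z_{T_n}}{z_0}+\kappa T
\le\log\frac{z_0+\kappa\theta T}{z_0}+\kappa T.
\]
Hence (M1) holds. Theorem \ref{thm:general} therefore solves \eqref{P} in both models.

\appendix

\section{Proofs of the BSDE Results from Section \ref{sec:bsde}}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Let $\Lambda_t:=\int_0^tL_sds$ and $\bar Y_t:=\E_t[\Lambda_T-\Lambda_t]$. For a $\bar W$-progressive $Y$ with $0\le Y\le\bar Y$, define
\[
(\Gamma Y)_t:=e^{\Lambda_t}\,\E_t\int_t^Te^{-\Lambda_s}\big(f(s,Y_s)+L_sY_s\big)\,ds.
\]
By \eqref{G1}, $\Gamma$ preserves order and $0\le f(s,Y_s)+L_sY_s\le L_s(1+\bar Y_s)$. Tonelli's theorem and the tower property give
\[
0\le(\Gamma Y)_t\le e^{\Lambda_t}\,\E_t\int_t^Te^{-\Lambda_s}(1+\Lambda_T-\Lambda_s)\,d\Lambda_s=\bar Y_t,
\]
because the last integral equals $e^{-\Lambda_t}(\Lambda_T-\Lambda_t)$. The case $t=0$ provides integrability, so
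\[
N:=e^{-\Lambda}\,\Gamma Y+\int_0^\cdot e^{-\Lambda_s}\big(f(s,Y_s)+L_sY_s\big)\,ds
\]
is a martingale. Its terminal value is measurable with respect to $\bar W$. We may therefore take $N$ and $\Gamma Y$ continuous and $\bar W$-progressive.

The iterates $0\le\Gamma0\le\Gamma^20\le\dots\le\bar Y$ increase to a limit $Y$. By monotone convergence, $\Gamma Y$ is a modification of $Y$. Passing to a modification does not change $\Gamma Y$, so we may take $Y=\Gamma Y$ continuous. Then $Y_T=0$, and the product rule gives
\[
dY_t+f(t,Y_t)\,dt=e^{\Lambda_t}\,dN_t.
\]
Thus $Y_t+\int_0^tf(s,Y_s)ds$ is a local martingale. It lies between $0$ and $\E_t\Lambda_T$, so it is a martingale.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
Let $b\in(0,T]$ and $a:=(b-\delta)^+$. We show that $D_b\le0$ implies $D\le0$ on $[a,b]$. Finitely many such steps, starting from $b=T$, prove the claim.

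Put $V:=D^+\wedge1$. For $t\in[a,b]$ let $\varrho:=\inf\{s\ge t:D_s\le0\}\le b$. Then $D>0$ on $[t,\varrho)$, and $D_\varrho\le0$ by right-continuity. Optional sampling gives $D_t\le\E_t[D_\varrho+\int_t^\varrho h_sds]$, whence
\[
V_t\le\E_t\int_t^bK_sV_s\,ds.
\]
Write $R_t:=\int_t^bK_sds$, so that $\int_t^bK_sR_s^n\,ds=R_t^{n+1}/(n+1)$. Starting from $V\le1$, induction yields
\[
V_t\le\E_t[R_t^n]/n!\qquad\text{for all }n\ge0.
\]
By Jensen's inequality, $e^{R_a}\le(b-a)^{-1}\int_a^be^{\delta K_s}ds$, which is integrable by \eqref{eq:Kexp}. Therefore $\E V_t\le\E[R_a^n]/n!\to0$. So $D_t\le0$ a.s.\ for each $t\in[a,b]$, and right-continuity completes the proof.
\end{proof}

\section{Counterexamples for Remark \ref{rem:p}}\label{app:p}

Both examples have $\sigma=1$ and a bounded $\pi^M$, and they satisfy \eqref{A}, \eqref{B1} and \eqref{Bexp}.

\medskip\noindent\emph{Uniqueness fails for $p<1$.}
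Take the model without jumps and $\lambda=0$. Then $f(y)=q(y)^2/2$, and the zero triple solves \eqref{eq:triple}. For a second solution, run
\[
dY_t=-f(Y_t)\,dt+(T-t)^{-1/2}d\hat W_t,\qquad Y_0=1,
\]
until $Y$ reaches $0$, and set $Y=0$ and $\zeta=0$ afterwards. Zero is reached before $T$, since $f\ge0$ and $\int_0^T(T-t)^{-1}dt=\infty$. The process $Y+\int_0^\cdot f(Y_s)ds$ is a nonnegative continuous local martingale, so its supremum lies in $L^p$ for every $p<1$. By the Burkholder--Davis--Gundy inequality we have obtained a second $L^p$-solution.

\medskip\noindent\emph{Existence fails for $p=1$.}
Let $Q$ be the process $1+\int_0^\cdot(T/2-s)^{-1/2}d\hat W_s$ absorbed at $0$, which happens before $T/2$. Its maximum $Q^*$ satisfies $\mathbb P(Q^*>x)=1/x$ for $x\ge1$. Hence $\xi:=Q^*/\log^2(eQ^*)$ has mean $1$. When $Q$ first reaches $x\ge1$, the conditional mean of $\xi$ is
\[
x\int_x^\infty\frac{dy}{y\log^2(ey)}=\frac{x}{\log(ex)}.
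\]
It follows that $\sup_{t\le T/2}\E_t\xi\ge Q^*/\log(eQ^*)$, which is not integrable.

Now take a model with jumps and $\lambda_t=\xi\,(t-T/2)^+$, and fix $u\in(1/\ell,1/j_{\max})$. For some constant $C\ge0$,
\[
f(t,y)\ge\Phi_t(u)-\Phi_t(q(y))\ge(u-1/\ell)\lambda_t-C.
\]
An $L^1$-solution would satisfy \eqref{eq:bsde}, and hence
\[
Y_t\ge(u-1/\ell)\,\frac{T^2}{8}\,\E_t\xi-CT\qquad\text{for }t\le T/2.
\]
This contradicts $\sup_t|Y_t|\in L^1$.

\end{document}
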